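\documentclass[journal,a4paper,10pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\begin{document}

\title{Reliable Data Dissemination with Bounded Fluctuations: Random Sources in Expanders, Vertex-Transitive Expanders, and the Benjamini--Maillard Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time needed to disseminate a message over unreliable links determines which deadlines a network can meet. On a full multicast tree with $n$ end users, this time has a mean of order $\log n$ and fluctuations of order one. The known proofs of the second fact rely on the recursive structure of the tree. In this work, we derive bounded fluctuations from expansion. On every finite connected network with independent, possibly heterogeneous, link losses, the time to flood a message from a uniformly random source to a uniformly random receiver has variance at most $480/\Phi^2$, where $\Phi$ is the one-slot expansion of the network. No assumption on size, degrees, girth or symmetry is needed. On vertex-transitive expanders of bounded degree with identical links, the time until the last node is informed also has bounded variance.

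For infinite networks, we use the spectral gap of non-amenable groups. We prove the conjecture of Benjamini and Maillard that, in first passage percolation on the product of a $d$-regular tree ($d\ge3$) and $\mathbb Z$, the passage time between $(v,0)$ and $(v,n)$ has fluctuations of order one. Tightness holds for every i.i.d.\ law of finite non-negative delays, and the variance is bounded when the law has a finite second moment. The same method bounds, uniformly in time, the fluctuations of the number of packets delivered under window flow control on any non-amenable Cayley graph with identical, independent losses.
\end{abstract}

\section{Introduction}
Reliable one-to-many delivery underlies software updates in sensor networks, replicated databases and real-time distribution of data. Links lose packets, so the delivery time is random. A designer who sets a deadline needs two numbers: the mean delivery time, and the safety margin that must be added to it.

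Yadgar, Cohen and Gurewitz \cite{YCG} considered a full $K$-ary multicast tree with link-by-link retransmissions. They bounded the expected completion time on both sides by multiples of $\log n$, and also studied deadlines. Their main obstacle was that arrival times share links, so that the mixing conditions of Extreme Value Theory fail. On a tree this obstacle can be overcome. The arrival times form a branching random walk, whose maximum stays within $O(1)$ of its mean \cite{ABR,BrZ}. Hence \emph{the safety margin does not grow with the size of the group}.

In this study, we ask which networks and protocols share this property. The recursive structure of the tree is lost once the network has cycles and a message may take any route. Cycles also appear in the time direction, when finite buffers couple successive packets; the relevant graph is then the product of the network and a line. For a network of logarithmic diameter, the general-purpose variance bounds are of order $\log n$. Even for the product of a regular tree and a line, bounded fluctuations were only conjectured \cite{BM}.

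Our approach replaces recursion by expansion. In a finite expander, most pairs of nodes have nearly the same delivery time \emph{within one realization} of the delays. The difficulty is that this common value might vary widely between realizations. We show that it cannot. Such variation requires links that are used by many fastest routes. However, if two fastest routes share a long segment, then pairing their four endpoints differently gives much shorter routes, and this is incompatible with all pairs having nearly the same delivery time. In an infinite network there is no uniformly random node, and we use the symmetries of the network instead.

\subsection*{Main contribution}
We obtain the following results.
\begin{itemize}
\item On \emph{every} finite connected graph with independent geometric or exponential delays, the variance of the delivery time between two random nodes is within an absolute factor of the mean square difference between the arrival times at two random receivers (Theorem \ref{thm:general}).
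\item Consequently, this variance is at most $480/\Phi^2$ in every lossy network of expansion $\Phi$. An analogous bound holds for asynchronous push--pull gossip in terms of conductance (Theorem \ref{thm:expander}). The source must be random: a particular source in an expander may have variance of order $\log n$ (Proposition \ref{prop:example}).
\item On vertex-transitive expanders of bounded degree with a common loss probability, the \emph{completion time} from every source has bounded variance (Theorem \ref{thm:completion}).
\item We prove the conjecture of Benjamini and Maillard. The tree may be replaced by any non-amenable Cayley graph, and the line by any connected graph, provided the two endpoints have the same first coordinate (Theorem \ref{thm:product}).
\item Under window flow control with identical, independent losses on a non-amenable Cayley graph, the number of packets delivered by time $t$ has exponential tails around its median, uniformly in $t$ (Theorem \ref{thm:window}).
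\end{itemize}
All the results concern fluctuations. We do not identify the means or the limit laws.

Section \ref{sec:related} reviews earlier work, Section \ref{sec:model} defines the model, and Section \ref{sec:prelim} collects the tools. Section \ref{sec:general} proves the inequality for arbitrary graphs, and Section \ref{sec:finite} treats finite expanders. Sections \ref{sec:infinite} and \ref{sec:window} treat infinite networks and finite buffers. Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
For branching random walks, Dekking and Host \cite{DH} gave a short proof of tightness for bounded steps, which compares a tree with its independent subtrees. Unbounded steps were treated by Addario-Berry and Reed \cite{ABR} and by Bramson and Zeitouni \cite{BrZ}.

Precise results on networks with cycles are mostly based on branching process approximations. Janson \cite{Jan} analysed the complete graph, and Bhamidi \textit{et al.} \cite{BHH} obtained limit laws for the passage time between random nodes of sparse random graphs. These approximations are not available on an arbitrary expander. For arbitrary graphs, Chierichetti \textit{et al.} \cite{CGLP} showed that push--pull gossip completes in $O(\log n/\varphi)$ rounds, where $\varphi$ is the conductance. This bounds the size of the delivery time rather than its spread. Aldous \cite{Ald} characterized, for exponential delays on general graphs, when the standard deviation of a passage time is negligible compared with its mean. For the different problem of bond percolation, Benjamini \textit{et al.} \cite{BBLR} proved a sharp threshold on expanders without assuming symmetry. We are not aware of an earlier $O(1)$ bound on the variance of passage times in general expanders.

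\subsection*{First passage percolation}
Kesten's martingale method \cite{Kes} bounds the variance of a passage time by a multiple of the distance. Benjamini, Kalai and Schramm \cite{BKS} gained a logarithmic factor on $\mathbb Z^d$ by combining averaging with an inequality of Talagrand \cite{Tal}. We borrow their idea in Theorem \ref{thm:completion}. The link between variance and the overlap of optimal paths is a central theme of \cite{Cha}. Our way of bounding the overlap is related in spirit to the fact that expanders are not hyperbolic \cite{Ben}.

Benjamini and Zeitouni \cite{BeZ} extended the Dekking--Host argument to point-to-sphere times in graphs that contain disjoint copies of themselves. Benjamini and Maillard \cite{BM} studied point-to-point times on $\mathbb T_d\times\mathbb Z$, where $\mathbb T_d$ is the $d$-regular tree. They proved that the passage time from $(v,0)$ to $(v,n)$ fluctuates by at most $O(\log n)$, and conjectured that the true order is one. Our proof rests on the spectral gap of Bernoulli shifts over non-amenable groups. That gap is known (see \cite{KT,LN}); our contribution is its application to passage times.

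Finally, Baccelli \textit{et al.} \cite{BCLR} used last passage percolation to show that multicast trees with finite buffers and back-pressure keep a positive throughput as the group grows. Section \ref{sec:window} concerns the fluctuations in systems of this type. On a line, solvable models of this type have fluctuations of order $t^{1/3}$ \cite{Joh}.

\section{Problem Formulation}\label{sec:model}
A network is a connected simple graph $G=(\mathcal V,\mathcal E)$. Until Section \ref{sec:infinite}, it has $n$ nodes, with $2\le n<\infty$. The links have independent delays $X=(X_e)$, and
\begin{equation}
T(u,v)=\inf_{\text{paths from $u$ to $v$}}\ \sum_{e\in\text{path}}X_e
\end{equation}
is the arrival time at $v$ of a message that starts at $u$. The informed set at time $t$ is $S_t=\{v:T(u,v)\le t\}$. We write
\begin{equation}
\tau_k(u)=\inf\{t:|S_t|\ge k\},\qquad M_n(u)=\max_v T(u,v)
\end{equation}
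for the time to inform $k$ nodes and for the \emph{completion time}. In a finite network we choose, by a fixed rule, one fastest self-avoiding route $\rho(u,v)$ for each pair.

\emph{Flooding over lossy links.} Time is slotted. In each slot, every informed node transmits to its uninformed neighbours. Link $e$ loses the packet with probability $p_e\in[0,1)$, independently across links and slots. The arrival times then have the law of $T(u,\cdot)$ with geometric delays,
\[
\Pr(X_e=j)=(1-p_e)p_e^{j-1},\qquad j\ge1 .
\]
The informed set is a Markov chain. Given $S_t=S$, each $v\notin S$ joins it independently, with probability $b_v(S)=1-\prod_{w\in S,\,w\sim v}p_{wv}$. The \emph{one-slot expansion} is
\begin{equation}
\Phi=\min_{\emptyset\ne S\ne\mathcal V}\frac{\sum_{v\notin S}b_v(S)}{\min(|S|,n-|S|)} .
\end{equation}
Taking $|S|=n-1$ shows that $\Phi\le1$. On expanders of bounded degree with $p_e$ bounded away from $1$, $\Phi$ is bounded away from $0$. For identical links, we write $p_e=p$ and $q=1-p$.

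\emph{Asynchronous push--pull.} At the rings of its own rate-one Poisson clock, each node exchanges information with a uniformly chosen neighbour. The arrival times have the law of $T(u,\cdot)$ with exponential delays, where the link $vw$ has rate $1/d_v+1/d_w$ and $d_v$ is the degree. Let $\vol S=\sum_{v\in S}d_v$, and let $e(S)$ be the number of links leaving $S$. The conductance is
\[
\varphi=\min_{\emptyset\ne S\ne\mathcal V}\frac{e(S)}{\min(\vol S,\vol S^c)} .
\]

Our goal is to bound the fluctuations of these times independently of $n$. Logarithms are natural unless a base is indicated.

\section{Preliminaries}\label{sec:prelim}
\subsection{Variance inequalities}
For a square-integrable function $f$ of independent variables $Y_i$, the Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that
\begin{equation}\label{eq:ES}
\Var f\le\sum_i\E\Var\bigl(f\mid (Y_j)_{j\ne i}\bigr).
\end{equation}

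The spectral gap $\gamma\in(0,2]$ of a finite connected regular graph is the largest number such that every $a:\mathcal V\to\mathbb R$, with average $\bar a$, satisfies
\begin{equation}\label{eq:gap}
\frac1n\sum_v(a(v)-\bar a)^2\le\frac1{2\gamma|\mathcal E|}\sum_{vw\in\mathcal E}(a(v)-a(w))^2 .
\end{equation}

Let $f$ be a function of finitely many i.i.d.\ Bernoulli$(q)$ bits, with $0<q<1$. Let $D_if$ be its value with bit $i$ set to $0$, minus its value with bit $i$ set to $1$. Talagrand's inequality \cite[Theorem 1.5]{Tal} states that
\[
\Var f\le C_q\sum_i\frac{\|D_if\|_2^2}{1+\log(\|D_if\|_2/\|D_if\|_1)} .
\]
Splitting the terms according to whether the ratio of norms exceeds $R>1$ gives
\begin{equation}\label{eq:Tal}
\Var f\le C_q\Bigl(\frac1{\log R}\sum_i\|D_if\|_2^2+R^2\sum_i\|D_if\|_1^2\Bigr).
\end{equation}
This form extends to square-integrable functions of countably many bits, by martingale convergence and Jensen's inequality.

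\subsection{Regular delay distributions}
A positive variable $Y$ with $\E Y^2<\infty$ is called \emph{$\kappa$-regular} if
\begin{equation}\label{eq:regular}
\Var g(Y)\le\kappa\,\E\bigl[Y^2g'(Y)^2\bigr]
\end{equation}
for every non-decreasing, concave, Lipschitz function $g$ on $(0,\infty)$, where $g'$ is the right derivative. This condition is invariant under scaling, which will let us mix links of very different quality.

\begin{lemma}\label{lem:regular}
Every geometric and every exponential variable is $4$-regular. If $Y\ge a>0$ and $\E Y^2<\infty$, then $Y$ is $\kappa$-regular with $\kappa=\E Y^2/a^2$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:regular}.
\end{proof}

\subsection{Non-amenable groups}
Let $\Gamma$ be an infinite group with identity $o$, and let $\Sigma\not\ni o$ be a symmetric generating set of finite size $d$. The Cayley graph joins $g$ to $gs$, for $s\in\Sigma$. Its spectral gap is the largest $\gamma\in[0,1]$ such that
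\begin{equation}\label{eq:Kesten}
\gamma\sum_g a(g)^2\le\frac1{2d}\sum_g\sum_{s\in\Sigma}(a(g)-a(gs))^2
\quad\text{for all } a\in\ell^2(\Gamma).
\end{equation}
The graph is \emph{non-amenable} if $\gamma>0$. The tree $\mathbb T_d$ is the Cayley graph of the free product of $d$ groups of order two, and has $\gamma=1-2\sqrt{d-1}/d$ \cite{Kes59}. This is positive for $d\ge3$.

The next lemma is the known spectral gap of Bernoulli shifts \cite{KT,LN}, in the form that we need.

\begin{lemma}\label{lem:shift}
Assume $\gamma>0$. Let $\Gamma$ act on a countable set $I$ with finite stabilizers, and let $(Y_i)_{i\in I}$ be i.i.d. For a square-integrable $f=f((Y_i)_i)$, put $f_g=f((Y_{gi})_i)$. Then
\[
\Var f\le\frac1{2\gamma d}\sum_{s\in\Sigma}\E(f-f_s)^2 .
\]
\end{lemma}
\begin{proof}
A proof is included in Appendix \ref{app:shift}.
\end{proof}

\section{A New Variance Inequality for Arbitrary Networks}\label{sec:general}
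In this section, we show that the variation between realizations is controlled by the spread of the arrival times within one realization. We begin with a deterministic statement.

\begin{lemma}\label{lem:four}
Let $\ell$ be the total delay of the links common to $\rho(u,v)$ and $\rho(u',v')$. Put
\[
A_1=T(u,v)+T(u',v'),\quad A_2=T(u,u')+T(v,v'),\quad A_3=T(u,v')+T(u',v).
\]
Then $2\ell\le\max\{(A_1-A_2)_+,(A_1-A_3)_+\}$.
\end{lemma}
\begin{proof}
We may assume that the routes share a link. Let $a$ and $b$ be the first and last nodes of $\rho(u,v)$ that lie on $\rho(u',v')$. All common links lie between $a$ and $b$ on $\rho(u,v)$. Since a piece of a fastest route is a fastest route,
\[
\ell\le T(a,b),\qquad T(u,v)=T(u,a)+T(a,b)+T(b,v).
\]
If $\rho(u',v')$ visits $a$ before $b$, then $T(u',v')=T(u',a)+T(a,b)+T(b,v')$. Adding the two identities and using the triangle inequality gives $A_1\ge A_2+2T(a,b)$. If it visits $b$ first, the same argument gives $A_1\ge A_3+2T(a,b)$.
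\end{proof}

\begin{theorem}\label{thm:general}
Let $G$ be a finite connected graph with independent $\kappa$-regular delays, not necessarily identically distributed. Let $\pi$ be any probability distribution on $\mathcal V$, and let $U,V,V'$ have law $\pi$, independently of each other and of the delays. Put
\[
W^2=\E\bigl(T(U,V)-T(U,V')\bigr)^2 .
\]
Then
\begin{equation}
\tfrac12W^2\le\Var T(U,V)\le(1+\kappa)W^2 .
\end{equation}
\end{theorem}
\begin{proof}
We have $W^2=2\,\E\Var(T(U,V)\mid X,U)$, which gives the lower bound. For the upper bound, let $\bar T=\E[T(U,V)\mid X]$. Apply \eqref{eq:ES} to the two variables $U,V$, with $X$ fixed. Since $T$ is symmetric,
\begin{equation}\label{eq:split}
\Var T(U,V)=\E\Var(T(U,V)\mid X)+\Var\bar T\le W^2+\Var\bar T .
\end{equation}

Let $\phi_e=\Pr(e\in\rho(U,V)\mid X)$. As a function of $X_e$, each $T(u,v)$ is non-decreasing, concave and Lipschitz. Its right derivative is at most $\mathbf 1\{e\in\rho(u,v)\}$. Hence the right derivative of $\bar T$ lies in $[0,\phi_e]$, and \eqref{eq:ES} and \eqref{eq:regular} give
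\[
\Var\bar T\le\kappa\,\E\sum_eX_e^2\phi_e^2 .
\]
Let $U'$ be a fourth independent node with law $\pi$. Given $X$, the number $\phi_e^2$ is the probability that $e$ lies on both $\rho(U,V)$ and $\rho(U',V')$. In the notation of Lemma \ref{lem:four},
\begin{equation}\label{eq:overlap}
\Var\bar T\le\kappa\,\E\sum_{e\in\rho(U,V)\cap\rho(U',V')}X_e^2\le\kappa\,\E\ell^2 .
\end{equation}

Exchanging $V$ and $U'$ shows that $A_1-A_2$ has a symmetric law. Exchanging $U'$ and $V'$ shows that $A_1-A_3$ has the same law. Therefore, by Lemma \ref{lem:four},
\[
4\,\E\ell^2\le\E(A_1-A_2)_+^2+\E(A_1-A_3)_+^2=\E(A_1-A_2)^2 .
\]
Finally,
\[
A_1-A_2=[T(U,V)-T(U,U')]+[T(V',U')-T(V',V)],
\]
and each bracket has $L^2$ norm $W$. Thus $\E\ell^2\le W^2$, and the theorem follows from \eqref{eq:split} and \eqref{eq:overlap}.
\end{proof}

The quantity $W$ does not involve the time at which the bulk of the network is reached, only how long the bulk takes to fill. This makes it accessible to a drift argument.

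\section{Asymptotic Analysis of Dissemination in Finite Expanders}\label{sec:finite}
\subsection{Random source}
For a Markov chain, we use the word \emph{drift} for the expected increment per slot, or per unit of time in the continuous case.

\begin{lemma}\label{lem:window}
Consider either protocol of Section \ref{sec:model}, let $\pi$ be positive, and put $x_t=\pi(S_t)$. Assume that for some $a>0$, at every non-empty state $S$ with $\pi(S)=x$, the truncated increment $\min(\Delta x,x)$ has drift at least $ax(1-x)$. Then, for every source $u$,
\[
\E\bigl(T(u,V)-T(u,V')\bigr)^2\le24/a^2 .
\]
\end{lemma}
\begin{proof}
We write the proof in slotted time. In continuous time the sums become integrals, and the drift identities are Dynkin's formula for a finite chain.

The variable $(T(u,V')-T(u,V))_+^2$ counts the pairs $(s,t)$ with $T(u,V)\le s,t<T(u,V')$. Hence
\begin{equation}\label{eq:pairs}
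\E\bigl(T(u,V)-T(u,V')\bigr)^2\le4\,\E\sum_{s\ge0}x_s\sum_{t\ge s}(1-x_t).
\end{equation}
Since $\log(1+y)\ge y/2$ on $[0,1]$, the drift of $\log x_t$ is at least $a(1-x_t)/2$. As $\log x_t\le0$,
\begin{equation}\label{eq:inner}
\E\Bigl[\sum_{t\ge s}(1-x_t)\Bigm|S_s\Bigr]\le\frac2a\log\frac1{x_s}.
\end{equation}
Next, let $\psi(x)=3x+x\log(1/x)$. This function increases from $0$ to $3$ on $[0,1]$, and $\psi'(y)\ge1+\log(1/x)$ for $y\le2x$. Thus the drift of $\psi(x_t)$ at $x$ is at least
\[
ax(1-x)\bigl(1+\log(1/x)\bigr)\ge ax\log(1/x),
\]
where we used $1-x\ge x\log(1/x)$. It follows that $\E\sum_sx_s\log(1/x_s)\le3/a$. Combine this with \eqref{eq:pairs} and \eqref{eq:inner}.
\end{proof}

\begin{theorem}\label{thm:expander}
Let $G$ be a finite connected graph, and let $U,V$ be independent random nodes, independent of the delays.
\begin{enumerate}
\item[(a)] For flooding with arbitrary $p_e\in[0,1)$ and uniform $U,V$,
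\[
\Var T(U,V)\le\frac{480}{\Phi^2}.
\]
Moreover, with $\mu=\E T(U,V)$ and $0<\alpha<1$,
\[
\frac1n\sum_u\E\bigl(\tau_{\lceil\alpha n\rceil}(u)-\mu\bigr)^2\le\frac{480}{\min(\alpha,1-\alpha)\,\Phi^2}.
\]
\item[(b)] For asynchronous push--pull, with $U,V$ chosen proportionally to degree, $\Var T(U,V)\le120/\varphi^2$.
\item[(c)] If $G$ is regular with spectral gap $\gamma$, the delays are i.i.d.\ and $\kappa$-regular, and $U,V$ are uniform, then $\Var T(U,V)\le(1+\kappa)\E X_e^2/\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $|S|=k$ and $x=k/n$. The number $J$ of nodes informed in the next slot is a sum of independent Bernoulli variables, with $\E J\ge\Phi\min(k,n-k)\ge\Phi k(1-x)$. Since $\min(J,k)\ge k(1-(1-1/k)^J)$ and $\Phi\le1$,
\[
\E\min(J,k)\ge k\bigl(1-e^{-\E J/k}\bigr)\ge k\Phi(1-x)/2 .
\]
Lemma \ref{lem:window} applies with $a=\Phi/2$, so $W^2\le96/\Phi^2$. Now use Theorem \ref{thm:general} with $\kappa=4$.

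Write $\tau=\tau_{\lceil\alpha n\rceil}(u)$. At least $\alpha n$ nodes have $T(u,v)\le\tau$, and at least $(1-\alpha)n$ have $T(u,v)\ge\tau$. Hence
\[
\min(\alpha,1-\alpha)(\tau-\mu)^2\le\frac1n\sum_v(T(u,v)-\mu)^2,
\]
which gives the second claim.

(b) Here $x=\vol S/\vol\mathcal V$. A link from $w\in S$ to $v\notin S$ fires at rate $1/d_w+1/d_v$, and gives a truncated increment of at least $\min(d_v,d_w)/\vol\mathcal V$. The drift is therefore at least $e(S)/\vol\mathcal V\ge\varphi x(1-x)$. Apply Lemma \ref{lem:window} with $a=\varphi$, and then Theorem \ref{thm:general}.

(c) For neighbours $v,w$ we have $|T(u,v)-T(u,w)|\le X_{vw}$. By \eqref{eq:gap}, $W^2\le\E X_e^2/\gamma$. Apply Theorem \ref{thm:general}.
\end{proof}

By Lemma \ref{lem:regular}, part (c) covers the negative binomial hop times that arise when each node collects a whole file before forwarding it, as in \cite{YCG}.

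\subsection{Completion time}
We turn to the last node. In this subsection, $G$ is $d$-regular and vertex-transitive, all links have the same loss probability $p\in(0,1)$, and $C$ denotes constants that depend only on $p$ and $d$.

Time is discrete, so many nodes and many routes may tie for the maximum. We therefore work with a smoothed maximum. Define $\lambda>0$ by $e^{-\lambda}=p^{2d}/2$, and put
\begin{equation}
Z(u)=\frac1\lambda\log\sum_ve^{\lambda T(u,v)},\qquad \bar Z=\frac1n\sum_uZ(u).
\end{equation}
The first lemma shows that smoothing costs $O(1)$, although the sum has $n$ terms.

\begin{lemma}\label{lem:soft}
We have $Z(u)\ge M_n(u)$ and $\E e^{\lambda(Z(u)-M_n(u))}\le3/(qp^{2d})$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:soft}.
\end{proof}

\begin{lemma}\label{lem:influence}
With $m=\E M_n(u)$, we have $\Var\bar Z\le C\bigl(m/\log n+m^2/\sqrt n\bigr)$.
\end{lemma}
\begin{proof}
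See Appendix \ref{app:influence}.
\end{proof}

\begin{theorem}\label{thm:completion}
Let $G$ be a finite, connected, vertex-transitive graph of degree $d$ and spectral gap $\gamma$. For flooding with a common loss probability $p\in(0,1)$, every source $u$ satisfies
\[
\Var M_n(u)\le C(p,d)/\gamma^2 .
\]
\end{theorem}
\begin{proof}
Apply \eqref{eq:gap} to the indicator of a set $S$ with $|S|\le n/2$. It shows that $S$ has at least $\gamma|S|/2$ neighbours outside $S$. Balls thus grow by a factor of at least $1+\gamma/2$ per hop until they contain more than half of the nodes, so the diameter $h$ is at most $C\log n/\gamma$. Each $T(u,v)$ is at most a sum of $h$ independent delays. With $\theta=\frac12\log(1/p)$, Jensen's inequality gives
\[
e^{\theta m}\le\sum_v\E e^{\theta T(u,v)}\le n\bigl(\E e^{\theta X_e}\bigr)^h .
\]
Hence $m\le C\log n/\gamma$, and Lemma \ref{lem:influence} yields $\Var\bar Z\le C/\gamma^2$.

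For neighbours $u,w$ we have $|Z(u)-Z(w)|\le X_{uw}$. By transitivity and \eqref{eq:gap},
\[
\Var Z(u)=\E\,\frac1n\sum_w(Z(w)-\bar Z)^2+\Var\bar Z\le\frac{\E X_e^2}{2\gamma}+\frac C{\gamma^2}.
\]
Lemma \ref{lem:soft} gives $\E(Z(u)-M_n(u))^2\le C$, which completes the proof.
\end{proof}

\subsection{Summary and sharpness}
By Theorem \ref{thm:expander}(a) and Chebyshev's inequality, a random receiver hears from a random source within $\mu+22/(\Phi\sqrt\epsilon)$ slots with probability at least $1-\epsilon$. On expanders of bounded degree, with losses bounded away from $1$, this margin is independent of $n$, whereas $\mu$ is at least of order $\log n$. The exponent of $\Phi$ in the theorem cannot be lowered: a single link has $\Phi=q$ and $\Var T(U,V)\ge1/(4q^2)$.

The next result shows that expansion alone does not control a \emph{prescribed} source.

\begin{proposition}\label{prop:example}
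There are $c>0$ and arbitrarily large networks of bounded degree, with $p_e\in\{0,\frac12\}$ and $\Phi\ge c$, in which some source $u$ has
\[
\Var M_n(u)\ge c\log n,\qquad \Var T(u,V)\ge c\log n,
\]
where $V$ is uniform.
\end{proposition}
\begin{proof}
See Appendix \ref{app:example}.
\end{proof}

\section{Passage Times in Non-Amenable Networks}\label{sec:infinite}
We now consider infinite networks. The Cartesian product $G\times H$ has a link between $(g,y)$ and $(g',y')$ when one coordinate is equal and the other coordinates are adjacent. The key observation is that a generator of $\Gamma$ moves the nodes $(o,y)$ and $(o,z)$ by one hop each, however far apart they are.

\begin{theorem}\label{thm:product}
Let $G$ be a non-amenable Cayley graph with spectral gap $\gamma$. Let the delays be i.i.d., with values in $[0,\infty)$.
\begin{enumerate}
\item[(a)] Let $H$ be a countable connected graph with distinct nodes $y,z$. On $G\times H$, put $f=T((o,y),(o,z))$. If $\E X_e^2<\infty$, then
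\[
\Var f\le2\,\E X_e^2/\gamma .
\]
\item[(b)] With no moment assumption, the variables $f-\operatorname{median}(f)$ are tight, uniformly in $H$, $y$ and $z$.
\item[(c)] On $G$ itself, if $\E X_e^2<\infty$, then $\Var\tau_k(o)\le\E X_e^2/(2\gamma)$ for every $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The group acts on $G\times H$ by left multiplication of the first coordinate. These maps are automorphisms, and the stabilizer of a link has at most two elements. In the notation of Lemma \ref{lem:shift}, $f_g=T((g,y),(g,z))$. Let $e$ join $(o,y)$ to $(s,y)$, and let $e'$ join $(o,z)$ to $(s,z)$. By the triangle inequality,
\begin{equation}\label{eq:move}
|f-f_s|\le X_e+X_{e'} .
\end{equation}
Also, $f$ is square-integrable, because it is bounded by the delay of a fixed path. Lemma \ref{lem:shift} gives $\Var f\le\E(X_e+X_{e'})^2/(2\gamma)\le2\E X_e^2/\gamma$.

(b) Fix $\eta>0$. Suppose that $a<b$, $\Pr(f\le a)\ge\eta$ and $\Pr(f\ge b)\ge\eta$. The bounded variable $\min(\max(f,a),b)$ has variance at least $\eta^2(b-a)^2$. Applying Lemma \ref{lem:shift} to it, and using \eqref{eq:move}, we obtain
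\[
2\gamma\eta^2\le\E\Bigl[\min\Bigl(\frac{X_e+X_{e'}}{b-a},1\Bigr)^2\Bigr].
\]
The right side tends to $0$ as $b-a\to\infty$. Hence $b-a$ is bounded in terms of $\eta$, $\gamma$ and the delay law only. This bounds the distance between the $\eta$ and $1-\eta$ quantiles of $f$.

(c) Since $|T(o,v)-T(s,v)|\le X_{os}$ for all $v$, we have $|\tau_k(o)-\tau_k(s)|\le X_{os}$. The variable $\tau_k(o)$ is bounded by a fixed sum of $k-1$ delays. Apply Lemma \ref{lem:shift} to the action on the links of $G$.
\end{proof}

Taking $G=\mathbb T_d$ and $H=\mathbb Z$ proves the conjecture of \cite{BM}. Explicitly, for $d\ge3$ and all $n$,
\begin{equation}
\Var T\bigl((v,0),(v,n)\bigr)\le\frac{2d\,\E X_e^2}{d-2\sqrt{d-1}} .
\end{equation}
The order is exactly one unless the delays are constant. Indeed, choose $a<b$ such that $X_e\le a$ and $X_e\ge b$ both have positive probability. Changing the $d+2$ delays at $(v,0)$ from values at most $a$ to values at least $b$ raises the passage time by at least $b-a$, whatever the other delays are.

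\section{Streams of Messages with Finite Buffers}\label{sec:window}
So far we have followed one message. We now consider an endless stream, with a window of $B\ge1$ packets. Let $N_v(t)$ be the number of packets completed at node $v$ by time $t$, with $N_v(0)=0$. Let $\xi_v(t)$ be i.i.d.\ Bernoulli$(q)$ success indicators, with $q>0$. We consider two systems.

\emph{Multicast tree.} A source with an unlimited supply feeds a node $o$. This node and each of its descendants have $K\ge2$ children. A node stores a packet until all its children have it, and has room for $B$ packets. Setting $N=\infty$ at the source,
\begin{equation}\label{eq:tree}
N_v(t+1)=\min\Bigl\{N_v(t)+\xi_v(t+1),\ N_{\mathrm{parent}(v)}(t),\ B+\min_{c\text{ child of }v}N_c(t)\Bigr\}.
\end{equation}

\emph{Symmetric window.} On a Cayley graph, each node advances through its stream, and stalls when it is $B$ packets ahead of a neighbour:
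\begin{equation}\label{eq:sym}
N_v(t+1)=\min\Bigl\{N_v(t)+\xi_v(t+1),\ B+\min_{w\sim v}N_w(t)\Bigr\}.
\end{equation}

The first system has a root, and yields to the Dekking--Host argument \cite{DH}. The second has no recursive structure, and needs Lemma \ref{lem:shift}.

\begin{theorem}\label{thm:window}
Consider either \eqref{eq:sym} on a non-amenable Cayley graph with spectral gap $\gamma$, or \eqref{eq:tree} on the infinite tree, in which case put $\gamma=1$. Let $m_t$ be the smallest median of $N_o(t)$. Then $\liminf_{t\to\infty}m_t/t>0$, and for all integers $t,j\ge0$,
\[
\Pr\bigl(|N_o(t)-m_t|>jB\bigr)\le2(1+\gamma/2)^{-j}.
\]
\end{theorem}
\begin{proof}
By induction on $t$, the counts are non-decreasing and respect the window constraints. Fix $t$, and let $F(k)=\Pr(N_o(t)\le k)$. We claim that
\begin{equation}\label{eq:logistic}
F(k+B)-F(k)\ge\gamma F(k)(1-F(k)).
\end{equation}

For \eqref{eq:sym}, apply Lemma \ref{lem:shift} to $\mathbf 1\{N_o(t)>k\}$, with $I=\Gamma\times\mathbb N$. The variables $N_o(t)$ and $N_s(t)$ have the same law and differ by at most $B$. Hence
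\[
\gamma F(k)(1-F(k))\le\frac1d\sum_{s\in\Sigma}\Pr\bigl(N_o(t)>k\ge N_s(t)\bigr)\le F(k+B)-F(k).
\]

For \eqref{eq:tree}, give each child $c$ of $o$ an unlimited supply, and call its new count $\tilde N_c(t)$. The recursion is monotone, so $N_o(t)\le B+\min_c\tilde N_c(t)$. The variables $\tilde N_c(t)$ are independent and have the law of $N_o(t)$. Thus $1-F(k+B)\le(1-F(k))^2$, which is \eqref{eq:logistic} with $\gamma=1$.

For $k\ge m_t$, \eqref{eq:logistic} gives $1-F(k+B)\le(1-\gamma/2)(1-F(k))$. For $k<m_t$, it gives $F(k+B)\ge(1+\gamma/2)F(k)$. Iterating these inequalities proves the tail bound.

It remains to prove linear growth. Unwinding the recursion expresses $N_o(t)$ as the minimal cost of a $t$-step walk from $o$, run backwards in time. Staying in place costs the corresponding $\xi$. A move costs $B$, except for a move to a parent in \eqref{eq:tree}, which is free. Such a walk cannot visit the source, so at most half of its moves are free. Let $0<\eta<1/2$, and let $D$ be the maximal degree. A walk with at least $\eta t$ moves costs at least $\eta t/2$. There are at most $(eD/\eta)^{\eta t}$ other walks. By the Chernoff bound, each of them costs less than $qt/4$ with probability at most $e^{-qt/16}$. For small $\eta$, a union bound shows that $N_o(t)\ge t\min(\eta/2,q/4)$ with probability tending to $1$.
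\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the bounded fluctuations known for multicast trees can be derived from expansion. They hold for a random source and receiver in every lossy network with $\Phi$ bounded below, and for the completion time in vertex-transitive expanders of bounded degree with identical links. For non-amenable Cayley graphs, we proved the conjecture of Benjamini and Maillard in a general form, together with a corresponding result for window flow control.

Several questions remain. We do not know whether the centred passage times on $\mathbb T_d\times\mathbb Z$ converge in law for continuous delays. It would be useful to replace transitivity in Theorem \ref{thm:completion} by a quantitative condition; Proposition \ref{prop:example} shows that a lower bound on $\Phi$ is not enough. Finally, Theorem \ref{thm:window} concerns infinite networks, and the time scale on which it remains valid in a finite group is left open.

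\appendices
\section{Proof of Lemma \ref{lem:regular}}\label{app:regular}
The first claim is a weighted Hardy inequality, which we prove by the Schur test. Let $Y$ be geometric with loss probability $p$. Put $\delta_j=g(j+1)-g(j)$, so that $0\le\delta_j\le g'(j)$ and $g(Y)=g(1)+\sum_{j\ge1}\delta_j\mathbf 1\{Y>j\}$. The covariances of these indicators are
\[
c_{jk}=p^{\max(j,k)}\bigl(1-p^{\min(j,k)}\bigr)\le qp^j\min(j,k).
\]
We use $2\delta_j\delta_k\le\delta_j^2(j/k)^{3/2}+\delta_k^2(k/j)^{3/2}$ and $\sum_k\min(j,k)k^{-3/2}\le4\sqrt j$. They give
\[
\Var g(Y)\le\sum_j\delta_j^2j^{3/2}\sum_kc_{jk}k^{-3/2}\le4\sum_jqp^jj^2\delta_j^2\le4\,\E\bigl[Y^2g'(Y)^2\bigr].
\]
For an exponential variable of rate $w$, the covariance of $\mathbf 1\{Y>x\}$ and $\mathbf 1\{Y>y\}$ is at most $we^{-wx}\min(x,y)$. Also, $\int_0^\infty\min(x,y)y^{-3/2}dy=4\sqrt x$. The same calculation applies with integrals.

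For the last claim, let $Y'$ be an independent copy of $Y$. By concavity,
\[
\Var g(Y)=\E\bigl(g(Y')-g(Y)\bigr)_+^2\le\E Y^2\,\E g'(Y)^2\le\frac{\E Y^2}{a^2}\,\E\bigl[Y^2g'(Y)^2\bigr].
\]

\section{Proof of Lemma \ref{lem:shift}}\label{app:shift}
Write the orthogonal Hoeffding decomposition $f=\sum_Af^A$, over finite sets $A\subset I$. The component $f^A$ depends only on the coordinates in $A$, and has mean zero in each of them. Then
\[
\Var f=\sum_{A\ne\emptyset}\|f^A\|_2^2,\qquad \|(f_g)^A\|_2=\|f^{g^{-1}A}\|_2 .
\]
Fix a non-empty $A$, with orbit $\mathcal O$. Its stabilizer is finite, say of size $r$. Put $a(g)=\|f^{g^{-1}A}\|_2$. The map $g\mapsto A'=g^{-1}A$ covers $\mathcal O$ exactly $r$ times, so $a\in\ell^2(\Gamma)$. Moreover,
\[
|a(g)-a(gs)|=\bigl|\,\|f^{A'}\|_2-\|(f_s)^{A'}\|_2\bigr|\le\|(f-f_s)^{A'}\|_2 .
\]
Applying \eqref{eq:Kesten} and dividing by $r$ gives
\[
\gamma\sum_{A'\in\mathcal O}\|f^{A'}\|_2^2\le\frac1{2d}\sum_{s\in\Sigma}\sum_{A'\in\mathcal O}\|(f-f_s)^{A'}\|_2^2 .
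\]
The lemma follows by summing over the orbits.

\section{Proof of Lemma \ref{lem:soft}}\label{app:soft}
Write $M=M_n(u)$ and $Z=Z(u)$. The inequality $Z\ge M$ is immediate. Let $R_t=n-|S_t|$. A node with arrival time $M-i+1$, where $1\le i\le M$, is uninformed at time $M-i$. Counting the source separately,
\begin{equation}\label{eq:softsum}
e^{\lambda(Z-M)}\le1+\sum_{i=1}^Me^{-\lambda(i-1)}R_{M-i}.
\end{equation}
In each slot, the uninformed nodes stay uninformed independently, each with probability at least $p^d$. Given $S_t$, the variable $R_{t+i}$ therefore dominates a binomial variable with parameters $R_t$ and $p^{di}$. Hence
\[
\Pr(M\le t+i\mid S_t)\le(1-p^{di})^{R_t}.
\]
While $R_t>0$, it decreases in each slot with probability at least $q$. The expected number of slots that it spends at any value $j\ge1$ is thus at most $1/q$. Consequently,
\[
\E[R_{M-i};\,M\ge i]=\sum_{t\ge0}\E[R_t;\,M=t+i]\le\frac1q\sum_{j\ge1}j(1-p^{di})^j\le\frac1{qp^{2di}} .
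\]
Since $e^{-\lambda}=p^{2d}/2$, the expectation of \eqref{eq:softsum} is at most $1+2/(qp^{2d})\le3/(qp^{2d})$.

\section{Proof of Lemma \ref{lem:influence}}\label{app:influence}
Let $\Delta_e\in[0,1]$ be the increase of $\bar Z$ when $X_e$ is raised by one. Put $w_{uv}=e^{\lambda(T(u,v)-Z(u))}$, so that $\sum_vw_{uv}=1$. The change raises $T(u,v)$ by at most $\mathbf 1\{e\in\rho(u,v)\}$. Using $\log(1+y)\le y$,
\[
\Delta_e\le\frac{e^\lambda}{\lambda n}\sum_{u,v}w_{uv}\mathbf 1\{e\in\rho(u,v)\}.
\]
Multiply by $X_e$ and sum over $e$. The total delay of $\rho(u,v)$ is at most $M_n(u)$, which gives the first bound in
\begin{equation}\label{eq:infl}
\sum_e\E[X_e\Delta_e]\le Cm,\qquad \max_e\E[X_e\Delta_e]\le Cm/n .
\end{equation}
The second bound follows from the first. Indeed, $\E[X_e\Delta_e]$ is constant on each orbit of links under the automorphism group, and each orbit touches every node, so it has at least $n/2$ links.

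Represent the delays as $X_e=\min\{j\ge1:\xi_{e,j}=1\}$, with i.i.d.\ Bernoulli$(q)$ bits $\xi_{e,j}$. Fix $e$ and $j$. Let $\delta_i\in[0,1]$ be the value of $\Delta_e$ when $X_e=i$; it depends only on the other links. Let $Y=\min\{l\ge1:\xi_{e,j+l}=1\}$. Then
\[
D_{e,j}\bar Z=\mathbf 1\{\xi_{e,1}=\dots=\xi_{e,j-1}=0\}\sum_{i\ge j}\delta_i\,\mathbf 1\{Y>i-j\}.
\]
The first indicator, $Y$ and $(\delta_i)$ are independent. Hence $\|D_{e,j}\bar Z\|_1=\sum_{i\ge j}p^{i-1}\E\delta_i$, and
\begin{equation}\label{eq:L1}
\sum_j\|D_{e,j}\bar Z\|_1=\sum_iip^{i-1}\E\delta_i=\frac1q\,\E[X_e\Delta_e].
\end{equation}
For the second moment, expand the square and bound the factor with the larger index by one:
\[
\Bigl(\sum_{i\ge j}\delta_i\mathbf 1\{Y>i-j\}\Bigr)^2\le2\sum_{i\ge j}\delta_i\,\bigl(Y-(i-j)\bigr)_+ .
\]
Since $\E(Y-l)_+=p^l/q$, we get $\|D_{e,j}\bar Z\|_2^2\le(2/q)\|D_{e,j}\bar Z\|_1$. Together with \eqref{eq:infl} and \eqref{eq:L1}, this gives
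\[
\sum_{e,j}\|D_{e,j}\bar Z\|_2^2\le Cm,\qquad\sum_{e,j}\|D_{e,j}\bar Z\|_1^2\le Cm^2/n .
\]
The lemma follows from \eqref{eq:Tal} with $R=n^{1/4}$.

\section{Proof of Proposition \ref{prop:example}}\label{app:example}
Take a full $100$-ary tree of height $h$, and place a $3$-regular expander on its leaves. Call all these links \emph{old}, and make them lossless. Note that $100^h\le n\le\frac{100}{99}100^h$.

We first check expansion. Let $|S|\le n/2$. If $S$ contains at least $|S|/50$ internal nodes, then they have at least $2|S|$ children, and $e(S)\ge|S|$. Otherwise, $S$ contains at least $0.98|S|$ leaves, and at most $51\%$ of all the leaves. The expander then gives $e(S)\ge c|S|$. As the degrees are bounded, $\Phi$ is bounded below. Adding links cannot decrease it.

The adjacency matrix $\mathbf A$ of the old links has norm at most $2\sqrt{100}+3=23$. The number of ordered pairs within $r$ hops is therefore at most $\mathbf 1^{\mathsf T}(\mathbf I+\mathbf A)^r\mathbf 1\le n24^r$. Since $24^{1.2}<50$, two independent uniform leaves are within $1.2h$ hops with probability at most $2^{1-h}$.

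Put $l=\lfloor h/20\rfloor$. For large $h$, a random choice gives leaves $x_1,\dots,x_l$ with two properties. They are pairwise more than $1.2h$ hops apart, and at least half of the leaves are more than $1.2h$ hops from all of them. Call the latter leaves \emph{remote}. Add the path $x_1,x_2,\dots,x_l,\text{root}$, whose $l$ new links have loss probability $1/2$. Let $P$ be its total delay, and take $u=x_1$.

The variable $P$ has mean $2l\le0.1h$ and variance $2l$, so $P\le0.2h$ with probability tending to $1$. On this event, every node is informed by time $P+h\le1.2h$.

Consider a fastest route from $u$ to a remote leaf. After its last visit to some $x_i$, it cannot use old links only. It must therefore go from $x_l$ to the root, and it then needs at least $h$ further slots. Thus it reaches the root within $0.2h$ slots. This is too short to travel on old links between two of the nodes $x_1,\dots,x_l,\text{root}$, so the route follows the entire new path.

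On this event, then, every remote leaf has arrival time $P+h$, and $M_n(u)=P+h$. The remote leaves form a fixed set of at least $0.4n$ nodes. By the central limit theorem for $P$, both variances are at least a constant multiple of $h$.

\end{document}
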